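# Conspicuous Subsets for the Two-Sided Information Bottleneck: Han's Exponent Is Not Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Two terminals observe correlated samples, compress them separately at rate $R$, and send the results to a tester who must decide whether the samples are independent. Han (1987) showed that the error exponent is at least the value of a two-sided Information Bottleneck problem. Whether this single-letter bound is optimal has remained open. We show that it is not, even for a bivariate Gaussian and even with time sharing. For correlation $1-\delta^2$, fixed $R$ and $\delta\to0$, we prove that the optimal exponent is $R-\Theta(\delta\sqrt{\log(1/\delta)})$, while Han's bound is $R-\Theta(\delta\log(1/\delta))$. We also determine the order of the loss for every $k$-letter version of the bound, and obtain finite-alphabet counterexamples for each $k$. The cells of the construction resemble the *conspicuous subset* of Wu et al. (2019), a subset of the data that determines the onset of learning. One sample has too few such subsets to fill a positive rate, but a block of samples can be covered by them.

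## 1 INTRODUCTION

Ahlswede and Csiszár (1986) and Han (1987) initiated the study of hypothesis testing from compressed data. In the two-sided test against independence, one terminal observes $X^n$, another observes $Y^n$, and each sends one of at most $e^{nR}$ messages. The pairs are i.i.d. with law either $P_{XY}$ or $P_XP_Y$. Let $E(R)$ be the best exponent of the error under $P_XP_Y$, given that the error under $P_{XY}$ vanishes. Stein's lemma and data processing give the standard formula

$$E(R)=\sup_n\ \sup_{f,g}\ \frac1n I\big(f(X^n);g(Y^n)\big),\tag{1}$$

where $f$ and $g$ take at most $e^{nR}$ values. All logarithms are natural. Han proved the single-letter bound

$$E(R)\ \ge\ \sup\big\{I(U;V):\ U-X-Y-V,\ \ I(U;X)\le R,\ \ I(V;Y)\le R\big\}.\tag{2}$$

When only $X$ is compressed, the corresponding bound is exact, and it is the Information Bottleneck (IB) curve of Tishby et al. (2000). When both variables are compressed, the question has to our knowledge stayed open: is (2), after time sharing, an equality?

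We answer it, and also study the onset of learning. Wu et al. (2019) located the onset of the one-sided IB by searching for a single confident and imbalanced subset of the data, which they called the conspicuous subset. We apply this idea to the onset for two encoders. Throughout, $X$ and $Y$ are standard Gaussians with correlation $\rho\in(0,1)$, and

$$\delta=\sqrt{1-\rho},\qquad L=\log(1/\delta).$$

Our contributions are as follows.

- We define a two-sided learnability threshold (Section 3). We prove that it is $1+\Theta(\delta\sqrt L)$ at every block length, and that one conspicuous subset attains this order (Section 4).
- We show that short blocks cannot keep this efficiency at a positive rate, even with stochastic encoders (Section 4).
- We show that blocks of length about $L$ can keep it, by covering the sample space with conspicuous subsets (Section 5).
- We conclude that $R-E(R)=\Theta(\delta\sqrt L)$. Neither Han's bound, nor any fixed multi-letter version of it, nor the known single-letter outer bound is tight (Section 5).

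### 1.1 A Motivating Example

Suppose each terminal reports one bit, $U=\mathbf 1\{X>t\}$ and $V=\mathbf 1\{Y>t\}$. The fraction of its rate that a terminal wastes is $H(U|V)/H(U)$. The balanced choice $t=0$ wastes a fraction of order $\delta L$. For $t\ge1$, the calculation in Appendix D gives

$$\frac{H(U|V)}{H(U)}=O\Big(\delta\Big(t+\frac Lt\Big)\Big).$$

At $t=\sqrt L$ this is $O(\delta\sqrt L)$, so a rare tail is much better than a balanced split. This tail is our conspicuous subset.

Its probability is about $\sqrt\delta$, so it carries almost no entropy. A scalar encoder that must spend $R$ nats has to use worse subsets as well. In dimension $L$, however, subsets of comparable quality surround every typical point. This difference is what makes (2) suboptimal.

## 2 RELATED WORK

Han and Amari (1998) survey inference from separately compressed data. The quantity (1) also arises in pattern recognition (Westover and O'Sullivan, 2008) and in distributed clustering (Pichler et al., 2022). These last two works contain the inner bound (2) and the outer bound

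$$\bar E(R)=\sup\big[I(U;X)+I(V;Y)-I(U,V;X,Y)\big].\tag{3}$$

Here $I(U;X),I(V;Y)\le R$, and only the short chains $U-X-Y$ and $X-Y-V$ are imposed. Pichler et al. study the gap between the two bounds for a binary source. Such a gap does not tell us which bound is loose.

Dikshtein et al. (2022) analyze the right side of (2) as the double-sided IB function. They show that for Gaussian sources, Gaussian test channels are not optimal at all correlations. That result compares single-letter encoders with each other, whereas we compare all of them with block encoders.

The closest results in spirit concern distributed source coding. Wagner et al. (2011) show that the Berger–Tung bound is suboptimal, including for sources with nearly common components. Shirani and Pradhan (2019) show that random codes of large effective length destroy correlation that shorter codes preserve. Our encoder also has a finite effective length, and we determine the order of the length needed.

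We borrow three tools. Random ball partitions are due to Charikar et al. (1998), and Kindler et al. (2008) exploit the advantage of round cells over product cells. Lemma 1 is an information version of the rotation argument of Kindler et al. (2018). The converse uses the drift of Föllmer (1985), in the form given by the I-MMSE identity (Guo et al., 2005).

## 3 TWO-SIDED LEARNABILITY

From now on, $X$ and $Y$ denote blocks of $k$ i.i.d. samples. A *$k$-letter encoder pair* consists of a variable $Q$ independent of $(X,Y)$ and channels $p(u|x,q)$ and $p(v|y,q)$, applied with independent randomness. The variable $Q$ allows time sharing and shared codebooks. We require $I(U;X|Q)$ and $I(V;Y|Q)$ to be finite.

The $k$-letter version of Han's bound is

$$E_k(R)=\frac1k\sup\big\{I(U;V|Q):\ I(U;X|Q)\le kR,\ \ I(V;Y|Q)\le kR\big\}.$$

Thus $E_1$ is (2) with time sharing, and (1) gives $E\le\sup_kE_k$.

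**Definition 1.** The source is *two-sided $\beta$-learnable* at block length $k$ if some $k$-letter encoder pair satisfies
$$\tfrac12\big[I(U;X|Q)+I(V;Y|Q)\big]-\beta I(U;V|Q)<0 .$$
The infimum of such $\beta$ is the threshold $\beta_0^{(k)}$.

Both $E_k$ and $\beta_0^{(k)}$ are governed by the *waste* of an encoder pair,

$$\Delta=I(U;X|Q)+I(V;Y|Q)-2I(U;V|Q)\ \ge0 .$$

For deterministic encoders, $\Delta=H(U|V,Q)+H(V|U,Q)$.

## 4 NECESSARY CONDITIONS FOR SMALL WASTE

We first show that a pair with small waste is stable under noise of every size. For $s\in[0,1]$, let $X'$ be a standard Gaussian block with coordinatewise correlation $1-s$ with $X$. Let $U'$ be its encoding by the first channel, with the same $Q$ and fresh private randomness. Put

$$d(s)=I(U;X|Q)-I(U;U'|Q).$$

**Lemma 1.** For all $s\in[0,1]$, we have $d(s)\le(1+\sqrt s/\delta)\,\Delta$.

The proof is in Appendix B. Taking $s=1$ already shows that a fraction of order $\delta$ of the rate is wasted. Using all noise levels together gains a factor $\sqrt L$.

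**Theorem 1 (Dimension-free condition).** For every $\rho\in(0,1)$, every $k$ and every encoder pair,
$$\Delta\ \ge\ \tfrac16\,\delta\sqrt L\ I(U;X|Q).$$

The proof, in Appendix C, reveals $X$ gradually and tracks the rate at which $U$ becomes predictable. Small waste forces this rate to satisfy a differential inequality that would blow up before the noise level reaches $\delta^2$.

The subset of Section 1.1 shows that Theorem 1 is sharp up to the constant.

**Corollary 1.1 (One subset determines the onset).** For $\delta\le e^{-4}$ and every $k$,
$$\tfrac1{12}\,\delta\sqrt L\ \le\ \beta_0^{(k)}-1\ \le\ 24\,\delta\sqrt L .$$
The upper bound is obtained from the indicator of $\{x_1>\sqrt L\}$.

The proof is in Appendix D. For comparison, the one-sided threshold is $1/\rho^2=1+\Theta(\delta^2)$ (Chechik et al., 2005).

At a fixed positive rate, short blocks obey a stronger condition, which we prove in Appendix E.

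**Theorem 2 (Short-block condition).** For every $R>0$ there are $c,\delta_0>0$ such that the following holds. If $\delta\le\delta_0$, $k\le L$ and $I(U;X|Q)\ge kR/2$, then
$$\Delta\ \ge\ c\,\delta L\sqrt k .$$

## 5 COVERING WITH CONSPICUOUS SUBSETS

The tail $\{x>t\}$ has probability $e^{-\Theta(t^2)}$, and the noise carries a point out of it with probability $O(\delta t)$. In dimension $k=t^2$, a ball whose radius is a small multiple of $\sqrt k$ has the same two properties. Algorithm 1 labels each point by the first of many random balls that contains it.

> **Algorithm 1: Encoding by conspicuous subsets**
>
> **Require:** block length $k$ and rate $R$. Set $r=e^{-2R-1/2}$.
>
> 1. Draw $\Lambda$ uniformly from $[2\sqrt k,3\sqrt k]$.
> 2. Independently, draw $z_1,z_2,\dots$ i.i.d. uniformly from the ball $\{|z|\le4\sqrt k\}$.
> 3. Let $\Omega_j=\{x:|x-z_j|\le r\sqrt k\}$ and $Q=(\Lambda,z_1,z_2,\dots)$.
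> 4. Set $F(x)=0$ if $|x|>\Lambda$, and $F(x)=\min\{j:x\in\Omega_j\}$ otherwise.
> 5. **Return** $U=F(X)$ and $V=F(Y)$.

**Theorem 3 (Covering).** For every $R>0$ there are $C,\delta_0>0$ such that, for $\delta\le\delta_0$ and $k\le2L$, Algorithm 1 satisfies
$$kR\le H(U|Q)=H(V|Q)<\infty,\qquad H(U|V,Q)\le C\delta\sqrt k\,(k+L).$$

The proof is in Appendix F. Together with Theorems 1 and 2, it gives our main result.

**Theorem 4 (Optimal exponent at high correlation).** For every $R>0$ there are $c,C,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $k\ge1$,

$$c\,\delta\sqrt L\ \le\ R-E(R)\ \le\ C\,\delta\sqrt L,$$

$$c\,\delta\Big(\sqrt L+\frac L{\sqrt k}\Big)\ \le\ R-E_k(R)\ \le\ C\,\delta\Big(\sqrt L+\frac L{\sqrt k}\Big).$$

**Corollary 4.1 (Neither single-letter bound is tight).** Fix $R>0$ and $k\ge1$. For all $\rho$ sufficiently close to 1,
$$E_k(R)<E(R)<\bar E(R).$$
The same strict inequalities hold for some strictly positive joint distribution on finite alphabets.

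Both statements are proved in Appendix G.

## 6 DISCUSSION

**The block length that is needed.** Algorithm 1 produces a disagreement with probability $O(\delta\sqrt k)$ per block. Describing a disagreement costs about $L$ nats to say that it occurred and $O(k)$ nats to name the new subset. The waste per sample is therefore $O(\delta(L+k)/\sqrt k)$, which is smallest at $k\approx L$. By Theorem 4, no encoder with $k=o(L)$ comes within a constant factor of the optimal loss.

**The onset and the frontier.** Up to constants, one subset of one sample determines the optimal fraction of wasted rate at every fixed $R$. The single-letter bound has the correct order of waste at the onset. At a positive rate, its loss is too large by a factor of order $\sqrt L$.

**Scope.** Our bounds match in order, and we have not identified the leading constants. The counterexample depends on $k$, so we do not claim that one source defeats every $k$. The doubly symmetric binary source is not covered.

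## 7 CONCLUSION

Han's bound is not the optimal exponent for two-sided testing against independence. For strongly correlated Gaussians, we found the order of the optimal loss and of the loss at every block length. An order-optimal encoder is obtained by covering the space with subsets like the one that is learned first. An exact formula for $E(R)$ remains open.

# Appendix

Appendix A collects facts about revealing a Gaussian gradually. Appendices B–E prove the results of Section 4, and Appendices F and G prove those of Section 5. In Appendices A–E every mutual information is conditional on $Q$, which we omit from the notation. The variance of a vector means the trace of its covariance matrix.

## A Preliminaries: gradual revelation

Let $B$ be a standard Brownian motion in $\mathbb R^k$, independent of $Q$, with $X=B_1$. For $\tau\in[0,1]$ put
$$W_\tau=B_{1-\tau},\qquad \mathcal F_\tau=\sigma(Q,\ B_t:t\le1-\tau).$$
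Thus $\tau$ is the variance still hidden, and $\mathcal F_\tau$ grows as $\tau$ decreases.

Let $A$ be the output of a channel applied to $(Q,W_s)$. For $\tau>s$ define the drift
$$a^A_\tau=\frac{\mathbb E[W_s-W_\tau\mid A,\mathcal F_\tau]}{\tau-s}.$$
For $s<s'<\tau$, the Brownian bridge satisfies
$$\mathbb E[W_{s'}-W_\tau\mid A,W_s,\mathcal F_\tau]=\frac{\tau-s'}{\tau-s}(W_s-W_\tau).$$
Hence $a_\tau^A$ is unchanged if $s$ is replaced by $s'$ in its definition, and
$$\mathbb E[a^A_{s'}\mid A,\mathcal F_\tau]=a^A_\tau.\tag{4}$$

We also have
$$I(A;W_{s'})=\frac12\int_{s'}^1\mathbb E|a^A_\tau|^2\,d\tau\qquad(s\le s'\le1).\tag{5}$$
To see this, note that $W_\tau$ is a Gaussian observation of $W_s$ with signal-to-noise ratio $\gamma=(\tau-s)^{-1}-(1-s)^{-1}$. The I-MMSE identity states that the derivative in $\gamma$ of the input–output information is half the minimum mean-square error. Applying it to both terms of $I(A;W_\tau)=I(W_s;W_\tau)-I(W_s;W_\tau|A)$ gives the derivative $\frac12(\tau-s)^2\,\mathbb E|a_\tau^A|^2$. A change of variables gives (5) for $s'>s$. The case $s'=s$ follows from lower semicontinuity and data processing.

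For the encoder output $U$, write $a_\tau=a^U_\tau$ and
$$J(\tau)=\mathbb E|a_\tau|^2,\qquad M(s)=I(U;X|W_s)=\frac12\int_0^sJ,\qquad S(s)=\int_s^1J^2 .$$
By (4), $J$ is nonincreasing. By Jensen's inequality, $J(\tau)\le k/\tau$.

Let $0<s<\tau$, and let $\phi$ be a square-integrable vector measurable with respect to $(U,\mathcal F_\tau)$. Since $\mathbb E[a_s|\mathcal F_s]=0$, equation (4) and Cauchy–Schwarz give
$$\big(\mathbb E\langle\phi,a_\tau\rangle\big)^2=\big(\mathbb E\langle\phi-\mathbb E[\phi|\mathcal F_s],\,a_s\rangle\big)^2\le J(s)\ \mathbb E\operatorname{Var}(\phi|\mathcal F_s).\tag{6}$$

**Lemma 2.** For $0\le s<1$,
$$M(s)\le d(s),\qquad \int_s^1\mathbb E\operatorname{Var}(a_\tau|\mathcal F_s)\,d\tau\le4d(s).$$

*Proof.* Let $(X',U')$ be a conditionally independent copy of $(X,U)$ given $\mathcal F_s$. Then $X$ and $X'$ have correlation $1-s$, and $U-W_s-U'$ is a Markov chain given $Q$. Therefore
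$$d(s)=\big[I(U;X)-I(U;W_s)\big]+\big[I(U;W_s)-I(U;U')\big]=M(s)+I(U;W_s|U').$$
This proves the first claim.

For the second, let $A=(U,U')$ and $\tau>s$. The drift $a^{U'}_\tau$ is the conditional expectation of $a^A_\tau$ given $(U',\mathcal F_\tau)$. By orthogonality and (5),
$$\int_s^1\mathbb E|a^A_\tau-a^{U'}_\tau|^2d\tau=2I(A;W_s)-2I(U';W_s)=2I(U;W_s|U')\le2d(s).$$
The same holds with $U$ and $U'$ exchanged. Given $\mathcal F_s$, the vectors $a^U_\tau$ and $a_\tau^{U'}$ are i.i.d., so
$$\mathbb E\operatorname{Var}(a_\tau|\mathcal F_s)=\tfrac12\mathbb E|a^U_\tau-a^{U'}_\tau|^2\le\mathbb E|a^A_\tau-a^U_\tau|^2+\mathbb E|a^A_\tau-a^{U'}_\tau|^2 .$$
Integrating over $\tau$ completes the proof. ∎

## B Proof of Lemma 1

Let $\theta=\arccos\rho$ and $\alpha=\arccos(1-s)$. On $[0,\pi/2]$ we have $(2x/\pi)^2\le1-\cos x\le x^2/2$, so
$$\sqrt2\,\delta\le\theta\le\frac\pi2\delta,\qquad\alpha\le\frac\pi2\sqrt s.\tag{7}$$
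Put $m=\max\{1,\lceil\alpha/(2\theta)\rceil\}$. Then $m\le1+\sqrt s/\delta$.

Choose unit vectors $e_0,e_2,\dots,e_{2m}\in\mathbb R^3$ equally spaced along a great arc of length $\alpha$. Consecutive ones are at angle at most $2\theta$. So for each odd $j$ there is a unit vector $e_j$, on the perpendicular bisector of $e_{j-1}$ and $e_{j+1}$, at angle exactly $\theta$ from both.

Let $G$ be a $k\times3$ standard Gaussian matrix independent of $Q$, and let $X_j=Ge_j$. Neighboring blocks have correlation $\rho$, and the two ends have correlation $1-s$. Encode $X_j$ into $Z_j$, using the $U$-channel for even $j$ and the $V$-channel for odd $j$, with independent private randomness. By conditional independence given $(G,Q)$ and the chain rule,

$$\begin{aligned}
d(s)=I(Z_{2m};G|Z_0)&\le\sum_{j=1}^{2m}I(Z_j;G|Z_0,\dots,Z_{j-1})\\
&=\sum_{j=1}^{2m}\big[I(Z_j;X_j)-I(Z_j;Z_0,\dots,Z_{j-1})\big]\\
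&\le\sum_{j=1}^{2m}\big[I(Z_j;X_j)-I(Z_j;Z_{j-1})\big]=m\Delta .
\end{aligned}$$

This proves the lemma. ∎

## C Proof of Theorem 1

Lemmas 1 and 2 give
$$M(s)\le d(s)\le2\Delta\sqrt s/\delta\qquad(\delta^2\le s<1).\tag{8}$$
Take $\phi=a_\tau$ in (6), integrate over $\tau\in(s,1)$, and apply Lemma 2. This yields
$$S(s)\le4\,d(s)\,J(s).\tag{9}$$

We claim that
$$S(\delta)\le\frac{64\,\Delta^2}{\delta^2L}.\tag{10}$$
We may assume $S(\delta)>0$, which forces $\Delta>0$ by (8) and (9). On $[\delta^2,\delta]$ the function $S$ is positive and absolutely continuous. By (9) and (8), almost everywhere on this interval,
$$\frac{d}{ds}\frac1{S(s)}=\frac{J(s)^2}{S(s)^2}\ge\frac1{16\,d(s)^2}\ge\frac{\delta^2}{64\,\Delta^2s}.$$
Integrating from $\delta^2$ to $\delta$ gives $1/S(\delta)\ge\delta^2L/(64\Delta^2)$, which is (10).

Finally, by (5), Cauchy–Schwarz, (8) and (10),
$$I(U;X)=M(\delta)+\frac12\int_\delta^1J\le\frac{2\Delta}{\sqrt\delta}+\frac12\sqrt{S(\delta)}\le\frac{6\Delta}{\delta\sqrt L}.$$
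The last step also uses $\delta L\le1$. ∎

## D Proof of Corollary 1.1

We have $\beta_0^{(k)}-1=\inf\Delta/(2I(U;V))$, over pairs with $I(U;V)>0$. The lower bound follows from Theorem 1 and $I(U;V)\le I(U;X)$.

For the upper bound, let $t\ge1$, and let $U,V$ indicate that the first coordinates exceed $t$. These coordinates can be written as $T\cos\Phi$ and $T\cos(\Phi+\theta)$. Here $\Phi$ is uniform on the circle, $T$ is independent of $\Phi$, and $P(T>t)=e^{-t^2/2}$.

A disagreement requires that $T>t$ and that the arc $[\Phi,\Phi+\theta]$ contain one of the two solutions of $T\cos\varphi=t$. By (7),
$$P(U\ne V)\le\frac\theta\pi e^{-t^2/2}\le\frac\delta2e^{-t^2/2}.$$
The binary entropy satisfies $h(q)\le q\log(e/q)$, and the right side is increasing on $(0,1]$. Hence
$$H(U|V)\le\frac\delta2e^{-t^2/2}\Big(L+\frac{t^2}2+2\Big).$$

The Gaussian tail bounds $e^{-t^2/2}/(6t)\le P(U=1)\le e^{-t^2/2}$ give $H(U)\ge te^{-t^2/2}/12$. Therefore
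$$\frac{H(U|V)}{H(U)}\le\frac{6\delta}{t}\Big(L+\frac{t^2}2+2\Big).$$
For $L\ge4$ and $t=\sqrt L$, this is at most $12\delta\sqrt L\le1/2$. Thus $\beta_0^{(k)}\le H(U)/I(U;V)\le1+24\delta\sqrt L$. ∎

## E Proof of Theorem 2

The constants $c_i>0$ depend only on $R$, and $\delta$ is small in terms of $R$. We may assume $\Delta\le k\delta L$, since otherwise the conclusion holds. Then (8) gives
$$M(s)\le2kL\sqrt s\qquad(\delta^2\le s<1).\tag{11}$$
By (10), it suffices to show that $S(\delta)$ is at least a constant times $kL$.

**Step 1: choosing a scale.** By (11), $M(\delta^{1/4})\le kR/4$. Hence $\int_{\delta^{1/4}}^1J\ge kR/2$. Since $\int_0^1\tau^{-3/4}d\tau=4$, some $\tau_1\in[\delta^{1/4},1]$ has $J(\tau_1)\ge kR\,\tau_1^{-3/4}/8$.

Lemmas 1 and 2 at $s=0$ give $\int_0^1\mathbb E\operatorname{Var}(a_\tau|\mathcal F_0)\,d\tau\le4\Delta$. By averaging, and since $J$ is nonincreasing, we can fix $\tau\in[\tau_1/2,\tau_1]$ with
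$$\tau\,\mathbb E\operatorname{Var}(a_\tau|\mathcal F_0)\le8\Delta,\qquad J(\tau)\ge\frac{kR}{16}\tau^{-3/4}.\tag{12}$$

**Step 2: a bounded test vector.** Let $b=\sqrt{\tau/k}\;a_\tau$ and $\phi=b/\max\{1,|b|\}$. The vector $b$ is a conditional expectation of an $N(0,I/k)$ vector, so $\mathbb E|b|^2\le1$ and $\mathbb E|b|^4\le3$. By Cauchy–Schwarz,
$$(\mathbb E|b|^2)^2\le\mathbb E\langle\phi,b\rangle\cdot\mathbb E\big[|b|^2\max\{1,|b|\}\big]\le4\,\mathbb E\langle\phi,b\rangle .$$
By (12), $\mathbb E|b|^2\ge R\tau^{1/4}/16$. Consequently
$$\mathbb E\langle\phi,a_\tau\rangle=\sqrt{k/\tau}\;\mathbb E\langle\phi,b\rangle\ge c_1\sqrt k.\tag{13}$$

**Step 3: information remains at all finer scales.** For $0<s<\tau$,
$$\mathbb E\operatorname{Var}(\phi|\mathcal F_s)=\mathbb E\operatorname{Var}(\phi|\mathcal F_0)+\mathbb E\big|\mathbb E[\phi|\mathcal F_0]-\mathbb E[\phi|\mathcal F_s]\big|^2 .$$
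Projection onto the unit ball is 1-Lipschitz, so the first term is at most $8\Delta$ by (12). Given $\mathcal F_\tau$, the vector $\phi$ is a function of $U$ with values in the unit ball. By Pinsker's inequality, the second term is therefore at most
$$\mathbb E\,\|P_{U|\mathcal F_0}-P_{U|\mathcal F_s}\|_1^2\le2M(s).$$

Put $y(s)=M(s)+4\Delta$. Then (6) and (13) give $2y(s)J(s)\ge c_1^2k$. Since $(y^2)'=yJ$ almost everywhere, we obtain
$$y(s)\ge c_2\sqrt{ks}\qquad(0<s<\tau).\tag{14}$$

**Step 4: summing over scales.** Let $s\in[\delta^{1/2},\delta^{1/3}]$. For small $\delta$ we have $s<\delta^{1/4}/2\le\tau$, so (14) applies. By (11), $y(\delta)\le6kL\sqrt\delta$. Since $k\le L$, this is at most $\frac12c_2\sqrt{ks}$ for small $\delta$. Hence
$$\int_\delta^sJ=2\big(y(s)-y(\delta)\big)\ge c_2\sqrt{ks}.$$

Hardy's inequality states that $\int_0^\infty(s^{-1}\int_0^sf)^2ds\le4\int_0^\infty f^2$ for $f\ge0$. With $f=J\mathbf 1_{[\delta,1]}$ it gives
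$$4S(\delta)\ge\int_{\delta^{1/2}}^{\delta^{1/3}}\frac{c_2^2k}{s}\,ds=\frac{c_2^2kL}6 .$$
Combining this with (10) gives $\Delta\ge c\,\delta L\sqrt k$. ∎

## F Proof of Theorem 3

Let $v_k$ be the volume of the unit ball in $\mathbb R^k$. We use the standard bounds $v_k\le(2\pi e/k)^{k/2}$ and $v_{k-1}/v_k\le\sqrt k$. Write $K_x$ for the ball of radius $r\sqrt k$ around $x$.

**Entropy.** If $|x|\le\Lambda$, then $K_x$ lies inside the ball from which the centers are drawn. So $F(x)$ is geometric with parameter $p=(r/4)^k$. Thus $\mathbb EU\le1/p$, and $U$ has finite entropy.

Each $\Omega_j$ has Gaussian measure at most
$$(2\pi)^{-k/2}v_k(r\sqrt k)^k\le(\sqrt e\,r)^k=e^{-2kR}.$$
By Markov's inequality, $P(U\neq0)\ge3/4$. Hence $H(U|Q)\ge\frac34\cdot2kR\ge kR$. By symmetry, $H(V|Q)=H(U|Q)$.

**Disagreement.** Fix $x$ and $y$. The probability that $\Lambda$ separates $|x|$ from $|y|$ is at most $|x-y|/\sqrt k$.

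If both norms are at most $\Lambda$, the labels differ exactly when the first center to fall in $K_x\cup K_y$ falls outside $K_x\cap K_y$. Each line parallel to $x-y$ meets $K_x\setminus K_y$ in length at most $|x-y|$. So this event has probability at most
$$\frac{2\operatorname{vol}(K_x\setminus K_y)}{\operatorname{vol}(K_x)}\le\frac{2|x-y|\,v_{k-1}}{v_k\,r\sqrt k}\le\frac{2|x-y|}r .$$
Since $\mathbb E|X-Y|\le\delta\sqrt{2k}$, we obtain
$$q:=P(U\ne V)\le\bar q:=5\delta\sqrt k/r .$$
For $k\le2L$ and small $\delta$, we have $\delta\le\bar q\le1$.

**Conditional entropy.** A variable on $\{0,1,2,\dots\}$ with mean $\mu$ has entropy at most $\log(e(1+\mu))$. Also $\mathbb E[U\mid U\ne V]\le1/(pq)$. Therefore
$$H(U|V,Q)\le h(q)+q\,H(U\mid U\ne V)\le q\log\frac{2e^2}{pq^2}.$$
The right side is increasing in $q\in(0,1]$. Replacing $q$ by $\bar q$ bounds it by $C\delta\sqrt k\,(k+L)$. ∎

## G Proofs of Theorem 4 and Corollary 4.1

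### G.1 Proof of Theorem 4

**Lower bounds on the loss.** Take a pair admissible for $E_k(R)$, and write $I(U;V|Q)=k(R-\ell)$. Then $\Delta\le2k\ell$.

If $\ell\ge R/2$, the required bound holds for small $\delta$. Otherwise $I(U;X|Q)\ge kR/2$, and Theorem 1 gives $\ell\ge R\delta\sqrt L/24$. If $k\le L$, Theorem 2 also gives $\ell\ge c\,\delta L/(2\sqrt k)$. If $k>L$, then $L/\sqrt k\le\sqrt L$, and the first bound suffices.

This proves the lower bound on $R-E_k(R)$. The lower bound on $R-E(R)$ follows from $E\le\sup_kE_k$.

**Upper bounds on the loss.** Let $k\le2L$. Use Algorithm 1 with probability $\lambda=kR/H(U|Q)\le1$, and constant encoders otherwise, adding this choice to $Q$. Both rates are then $R$. By Theorem 3, the mutual information per sample is at least
$$R-C\delta\big(\sqrt k+L/\sqrt k\big).\tag{15}$$
Since $\sqrt k\le\sqrt{2L}$, this proves the bound on $R-E_k(R)$. For $k>2L$, split the block into pieces with lengths between $\lfloor L\rfloor$ and $2\lfloor L\rfloor$, and encode the pieces separately.

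To bound $R-E(R)$, take $k=\lfloor L\rfloor$. By Carathéodory's theorem, $Q$ can be restricted to finitely many values without changing $H(U|Q)$, $H(V|Q)$ or $I(U;V|Q)$. Use these values on a fixed schedule over many blocks.

The labels are then deterministic functions of the data, and each terminal's labels have the same law under both hypotheses. Each terminal sends its labels with a fixed-length lossless code of vanishing failure probability. Lowering $\lambda$ by an arbitrarily small amount provides the rate slack for this code. The tester declares independence if either code reports a failure, and otherwise applies Stein's test to the labels. This attains every exponent below (15). ∎

### G.2 Proof of Corollary 4.1

For fixed $k$, Theorem 4 shows that $(R-E_k(R))/(R-E(R))\to\infty$ as $\delta\to0$. This gives the first inequality.

For the second, return to scalar $X,Y$, and take $U=X+N_1$ and $V=Y+N_2$ in (3). Here $(N_1,N_2)$ is a centered Gaussian pair independent of $(X,Y)$, with variances $\sigma^2=1/(e^{2R}-1)$ and correlation $1-\delta$. Both short Markov chains hold, and both rates equal $R$. Passing to sums and differences gives
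$$I(U,V;X,Y)=\frac12\log\Big(1+\frac{2-\delta^2}{\sigma^2(2-\delta)}\Big)+\frac12\log\Big(1+\frac\delta{\sigma^2}\Big)=R+O(\delta).$$
Hence $\bar E(R)\ge R-O(\delta)$. By Theorem 4, this exceeds $E(R)$ for small $\delta$.

For finite alphabets, fix such a $\delta$. Take nested finite partitions of $\mathbb R$ into intervals of positive length that generate the Borel sets. Let $X^{[j]}$ and $Y^{[j]}$ be the conditional means of $X$ and $Y$ given their own cells in the $j$th partition. Their joint distribution is strictly positive. We check the three quantities in turn.

1. Every encoder of the quantized source is an encoder of the Gaussian source with the same informations. So quantization cannot increase $E_k(R)$ or $E(R)$.
2. Every finite-valued pair $f,g$ in (1) can be approximated in probability by functions of the quantized coordinates with the same ranges. Mutual information is continuous on finite alphabets, so the quantized value of $E(R)$ converges to the Gaussian value.
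3. In (3), use $U=X^{[j]}+N_1$ and $V=Y^{[j]}+N_2$. Both rates are at most $R$, because the inputs have variance at most 1, and they tend to $R$ by lower semicontinuity. The joint information is at most its value for Gaussian inputs with the same covariance, which tends to the value computed above.

Both strict inequalities therefore persist for all large $j$. ∎
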